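\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sd}{\mathbb S^d}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\scap}{cap}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\im}{Im}

\title{Spectral Bayesian Regression on the Sphere\\ up to the Critical Sampling Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
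\maketitle

\begin{abstract}
We study regression on $\Sd$ from $n$ independent uniform design points, with an isotropic Gaussian prior truncated to $N$ spherical harmonics. Let $d\ge2$ and fix any $\varrho>1$. We prove that, for large $n\ge\varrho N$, the posterior risk equals that of the diagonal Gaussian sequence model up to a factor $1+O(N/n)$. This holds uniformly over all angular power spectra, all noise levels and all square integrable regression functions, and no design event is discarded. Earlier analyses of truncated priors need $n$ to be at least of order $N\log N$.

The threshold $\varrho=1$ and the order $N/n$ are optimal. On the circle the statement holds for large $\varrho$ and fails for $\varrho<\pi$. The theorem extends to untruncated priors and, as an upper bound, to nonuniform designs. It gives a necessary and sufficient condition for posterior contraction at a given rate for every nonincreasing spectrum.

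\medskip
\noindent\textbf{Keywords:} Posterior contraction; Spectral truncation; Random design; Spherical harmonics; Landau density; Least squares.

\noindent\textbf{MSC (2020):} 62G08; 62G20; 60G15; 42C10; 94A20.
\end{abstract}

\section{Introduction}

An isotropic Gaussian prior on the sphere is specified by one variance $C_\ell$ for each harmonic degree, and in computations it is cut off at some degree $L$. If the harmonic coefficients were observed directly in Gaussian noise, the posterior would be diagonal and its risk explicit. In regression one observes $n$ noisy values at random points, and the design couples all $N_L$ retained harmonics. This paper determines how many harmonics can be retained before the diagonal formulas cease to describe the posterior.

Our starting point is the main theorem of Durastanti \cite{D1}. It states that, for $C_\ell\simeq(1+\ell)^{-2\alpha}$ with $\alpha>d/2$, for $L\simeq n^{1/(2\alpha+d)}$ and for a truth in $H^\beta(\Sd)$ with $\beta\le\alpha$, the posterior contracts at rate $n^{-\beta/(2\alpha+d)}$. The argument there treats the regression model as exactly diagonal, which it is not. The revised version \cite{D2} analyses the true posterior. It proves upper bounds for polynomial spectra and all truncations with $N_L\log N_L=o(n)$, on the event that the empirical Gram matrix is well conditioned.

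Contraction in $L^2$ for Mat\'ern priors was obtained in \cite{VZ,RBTR} for smoothness above $d/2$. Rosa \cite{Rosa} removed that restriction for bounded truths, and treated series priors with up to order $n/\log n$ terms, again by Gram matrix concentration. For the posterior mean, Mourtada and Rosasco \cite{MR} give bounds without logarithms, but their constants grow with the ratio of the prior variance to the noise variance. Exact asymptotic risks of kernel ridge regression are known under polynomial eigenvalue decay \cite{LGSL}, and under concentration hypotheses on the eigenfunctions \cite{MS}.

The logarithm cannot be removed from the Gram matrix method. If $n=o(N_L\log N_L)$, the design leaves empty caps of radius much larger than $1/L$. A polynomial of degree $L$ can concentrate in such a cap, so the smallest eigenvalue of the normalized Gram matrix tends to zero; compare \cite{BG}. We show that for $d\ge2$ the posterior risk is unaffected by this. It remains comparable to the diagonal risk, for every spectrum and every truth, as long as $n$ exceeds $N_L$ by a fixed proportion, however small. The bound is two-sided, has optimal relative error, and concerns the full expectation over the design.

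The proof has two parts. The first is a local sampling inequality for independent points just above the critical density. Its failure probability at scale $t$ is $e^{-ct^d}$, while a failure at that scale inflates the posterior variance by only $e^{O(t)}$. This explains why the circle is exceptional. The second part is a resampling argument, which shows that the bias of a rough truth does not accumulate where the variance is large.

Several ingredients are borrowed. Local dimension counting goes back to Landau \cite{Landau}; see \cite{Marzo} for the sphere, and \cite{OU} for interpolating functions with growing norms. Logarithmic integrals are classical \cite{Koosis}. The determinant argument is the information gain identity of sequential design \cite{SKKS}, and the leave-one-out identities are used as in \cite{MR}.

\paragraph{Plan of the paper.}
Section~\ref{sec:pre} fixes notation. Section~\ref{sec:main} states the main theorem, its sharpness and its consequences for contraction. Section~\ref{sec:var} treats penalized and ordinary least squares. All proofs are in Section~\ref{sec:proofs}.

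\section{Preliminaries}\label{sec:pre}

\paragraph{Harmonic structure.}
Let $\mu$ be the uniform probability measure on $\Sd$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. We write $\dist$ for geodesic distance and $\scap(y,r)=\{x:\dist(x,y)\le r\}$. Let $Y_{\ell,m}$, $1\le m\le M_\ell$, be a real orthonormal basis of the harmonics of degree $\ell$, and let $P_\ell$ be the projection onto their span. The addition formula gives $\sum_mY_{\ell,m}(x)^2=M_\ell$. With $\lambda_\ell=\ell(\ell+d-1)$, the Sobolev norm is $\|f\|_{H^\beta}^2=\sum_\ell(1+\lambda_\ell)^\beta\|P_\ell f\|^2$.

The harmonics of degree at most $L$ span the space $\cH_L$ of spherical polynomials of degree at most $L$. Its dimension is
\[
N_L=\binom{L+d}{d}+\binom{L+d-1}{d},\qquad\text{so that}\qquad \frac{2L^d}{d!}\le N_L\sim\frac{2L^d}{d!}.
\]
On a great circle, $F\in\cH_L$ is a trigonometric polynomial $g$ of degree at most $L$. We use Bernstein's inequalities $|g'|\le L\|g\|_\infty$ and $|g(\theta+iv)|\le e^{L|v|}\|g\|_\infty$.

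\paragraph{Isotropic Gaussian priors.}
A spectrum is a sequence $C_\ell\ge0$ with $\sum_\ell M_\ell C_\ell<\infty$. The associated prior $\Pi$ is the law of $f=\sum_{\ell,m}a_{\ell,m}Y_{\ell,m}$, where the $a_{\ell,m}\sim\mathcal N(0,C_\ell)$ are independent. It is truncated at $L$ if $C_\ell=0$ for $\ell>L$. The spectrum may depend on $n$.

\section{Bayesian Regression on the Sphere}\label{sec:main}

\subsection{Regression model and posterior risk}

We observe
\[
y_i=f_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n,
\]
where $f_0\in L^2(\mu)$. The $x_i$ are independent, with a density $p$ relative to $\mu$ that satisfies $0<p_-\le p\le p_+<\infty$. The $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the design. The design is uniform if $p_-=p_+=1$.

Let $\hat f$ be the posterior mean and $\bar f=\E[\hat f\mid\bm x]$. The posterior risk splits into squared bias, variance and spread:
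\[
\cR_n=\E\int\|f-f_0\|^2\,\Pi(df\mid\bm y,\bm x)=B_n+V_n+S_n,
\]
\[
B_n=\E\|\bar f-f_0\|^2,\qquad V_n=\E\|\hat f-\bar f\|^2,\qquad S_n=\E\int\|f-\hat f\|^2\,\Pi(df\mid\bm y,\bm x).
\]
In the sequence model with noise variance $\sigma^2/n$, degree $\ell$ is shrunk by the factor $w_\ell=nC_\ell/(nC_\ell+\sigma^2)$. The corresponding risk is $\cR_n^\circ=B_n^\circ+V_n^\circ+S_n^\circ$, where
\[
B_n^\circ=\sum_\ell(1-w_\ell)^2\|P_\ell f_0\|^2,\qquad
V_n^\circ=\frac{\sigma^2}{n}\sum_\ell M_\ell w_\ell^2,\qquad
S_n^\circ=\frac{\sigma^2}{n}\sum_\ell M_\ell w_\ell .
\]

\subsection{Posterior risk under truncation}

\begin{condition}[Oversampling]\label{cond}
There is an integer $L\ge0$ such that
\[
np_-\ge\varrho N_L\qquad\text{and}\qquad\sum_{\ell>L}M_\ell C_\ell\le K\sigma^2 .
\]
For such an $L$ we put $\nu=N_L/n+\sigma^{-2}\sum_{\ell>L}M_\ell C_\ell$.
\end{condition}

Nothing is assumed about $C_0,\dots,C_L$. For a uniform design and a prior truncated at $L$, the condition is just $n\ge\varrho N_L$, and $\nu=N_L/n$.

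\begin{theorem}[Posterior risk up to the critical density]\label{thm}
Let $d\ge2$, $\varrho>1$ and $K\ge0$. There are constants $A$ and $n_0$, depending only on $d,\varrho,K,p_-,p_+$, such that the following holds for all $n\ge n_0$, all $\sigma>0$, all spectra satisfying Condition~\ref{cond} and all $f_0\in L^2(\mu)$.
\begin{enumerate}
\item[(i)] $\cR_n\le A\,\cR_n^\circ$.
\item[(ii)] If the design is uniform, then
\[
(1+A\nu)^{-1}\,\cR_n^\circ\le\cR_n\le(1+A\nu)\,\cR_n^\circ ,
\]
and the same inequalities hold separately for $B_n$, $V_n$ and $S_n$.
\end{enumerate}
For $d=1$ the same is true when $\varrho$ exceeds a constant depending only on $p_-,p_+$.
\end{theorem}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let the design be uniform and $n\ge N_L$. Take $C_\ell=C$ for $\ell\le L$ and $C_\ell=0$ otherwise, and let $\chi_{n,L}=\lim_{C\to\infty}S_n/S_n^\circ$.
\begin{enumerate}
\item[(i)] In every dimension, $\chi_{n,L}\ge n/(n+1-N_L)\ge1+(N_L-1)/n$.
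\item[(ii)] If $d=1$ and $n\le\varrho N_L$ with $\varrho<\pi$ fixed, then $\chi_{n,L}\ge e^{cL}$ for some $c>0$ and all large $L$.
\end{enumerate}
\end{proposition}

Part (i) is a general lower bound for least squares \cite{Mourtada}. It shows that Theorem~\ref{thm} fails at $\varrho=1$ and that the order $\nu$ cannot be improved. Part (ii) shows that the restriction $d\ge2$ is needed for the threshold to equal one.

The main tool is the following sampling inequality. For $y\in\Sd$ let
\[
\cF_L(y)=\{F\in\cH_L:\ \|F\|_\infty\le1,\ |F(y)|\ge1/2\}.
\]

\begin{proposition}[Local sampling]\label{prop:local}
Let $d\ge1$, $L\ge1$, $\varrho>1$ and $np_-\ge\varrho N_L$. For all $y\in\Sd$ and $t>0$,
\[
\Pp\Big(\exists F\in\cF_L(y):\ |F(x_i)|<e^{-t}\text{ for all }x_i\in\scap(y,t/L)\Big)\le A\exp\big(-c\,t\min(t,L)^{d-1}\big),
\]
where $A,c>0$ depend only on $d,\varrho,p_-,p_+$.
\end{proposition}

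\subsection{Posterior contraction}

In this subsection $\sigma$ is fixed, while the spectrum and $f_0$ may vary with $n$. The posterior contracts at rate $\delta_n$ if $\E\,\Pi(\|f-f_0\|>K_n\delta_n\mid\bm y,\bm x)\to0$ whenever $K_n\to\infty$.

\begin{corollary}[Characterization of contraction rates]\label{cor:iff}
Let $d\ge1$ and let the design be uniform.
\begin{enumerate}
\item[(i)] Suppose that each spectrum is nonincreasing in $\ell$, and let $\delta_n\to0$. The posterior contracts at rate $\delta_n$ if and only if $\cR_n^\circ=O(\delta_n^2)$.
\item[(ii)] Suppose that $\nu\to0$ for some choice of $L$, and that $n\cR_n^\circ\to\infty$. Then, for every $\eta>0$,
\[
\E\,\Pi\Big(\big|\,\|f-f_0\|^2/\cR_n^\circ-1\big|>\eta\ \Big|\ \bm y,\bm x\Big)\longrightarrow0 .
\]
\end{enumerate}
\end{corollary}

Part (i) has no hypothesis on the scale, decay rate or truncation of the prior, or on the regularity of the truth.

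\begin{corollary}[Polynomial and Mat\'ern spectra]\label{cor:poly}
Let $C_\ell\simeq(1+\lambda_\ell)^{-\alpha}$ for $\ell\le L_n$ and $C_\ell=0$ otherwise, where $1\le L_n\le\infty$. Assume either that $\alpha>d/2$, or that $0\le\alpha\le d/2$ and $np_-\ge\varrho N_{L_n}$ with $\varrho$ as in Theorem~\ref{thm}. Put $\Lambda_n=\min(L_n,n^{1/(2\alpha)})$, read as $L_n$ if $\alpha=0$. Then, for every $\beta>0$ and large $n$,
\[
\sup_{\|f_0\|_{H^\beta}\le1}\cR_n\lesssim\Lambda_n^{-2\beta}+\Lambda_n^d/n .
\]
Under uniform design the reverse inequality also holds.
\end{corollary}

The choice $L_n\simeq n^{1/(2\alpha+d)}$ with $\beta\le\alpha$ gives the rate of \cite{D1}, and Corollary~\ref{cor:iff}(ii) identifies the exact radius at each $f_0$. Under uniform design, the minimax order $n^{-2\beta/(2\beta+d)}$ is attained exactly when $\Lambda_n\simeq n^{1/(2\beta+d)}$.

\begin{remark}[Scope]
We do not quantify the growth of $A$ as $\varrho\downarrow1$, and we do not determine the critical oversampling ratio on the circle. The spectrum is deterministic throughout. Data-driven choices are studied in \cite{D2}.
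\end{remark}

\section{Variational Interpretation}\label{sec:var}

For a prior truncated at $L$, the posterior mean minimizes
\begin{equation}\label{eq:pen}
\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\sum_{\ell\le L}\omega_\ell\|P_\ell f\|^2
\end{equation}
over $\cH_L$, with $\omega_\ell=\sigma^2/(nC_\ell)$ \cite{KW}. The constants in Theorem~\ref{thm} do not depend on these weights, so the penalty may be removed.

\begin{corollary}[Least squares with minimal oversampling]\label{cor:ls}
Let the design be uniform, let $\varrho$ be as in Theorem~\ref{thm}, and let $n\ge\max(n_0,\varrho N_L)$. For every $f_0\in L^2(\mu)$ and $\sigma\ge0$, the ordinary least squares estimator $\hat f_{\rm LS}$ over $\cH_L$ satisfies
\[
\E\|\hat f_{\rm LS}-f_0\|^2\le\Big(1+A\frac{N_L}{n}\Big)\Big(\min_{g\in\cH_L}\|f_0-g\|^2+\frac{\sigma^2N_L}{n}\Big).
\]
\end{corollary}

\begin{remark}[Relation to the literature]
The standard bound of this kind for independent points \cite{CDL} requires $n\gtrsim N_L\log N_L$, a bounded truth and a clipped estimator. Linear and minimal oversampling are achieved for general spaces in \cite{DC,DCh}, with weighted least squares on specially selected, dependent points. Optimal Sobolev rates from independent points are obtained in \cite{KNS} with a different estimator. Corollary~\ref{cor:ls} concerns the unmodified estimator on the unmodified sample.
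\end{remark}

\section{Proofs}\label{sec:proofs}

The constants $A,c$, and those implied by $\lesssim$ and $\simeq$, may change from line to line. Unless stated otherwise they depend only on $d,\varrho,K,p_-,p_+$.

\subsection{Local sampling}

\begin{lemma}[Small values]\label{lem:small}
For $L\ge1$ and $F\in\cF_L(y)$,
\[
\int\frac{\log(1/|F(x)|)}{(1+L\dist(x,y))^{d+1}}\,d\mu(x)\lesssim L^{-d},\qquad\int|F|^{-1/(4L)}\,d\mu\lesssim1 .
\]
\end{lemma}

\begin{proof}
Parametrize a great circle by the angle $\theta$ from $y$. On it $|F|=|q(e^{i\theta})|$, where $q$ is a polynomial of degree at most $2L$ with $|q(1)|\ge1/2$. On the unit disc $|q|\le1$, and so $|q'|\le2L$. Hence $|q(r)|\ge1/4$ at $r=1-1/(8L)$. The Poisson kernel at $r$ is at least $cL(1+L|\theta|)^{-2}$. Subharmonicity of $\log|q|$ therefore gives
\[
\int_{-\pi}^{\pi}\frac{\log(1/|q(e^{i\theta})|)}{(1+L|\theta|)^2}\,d\theta\lesssim\frac1L .
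\]
In polar coordinates about $y$, the density of $\mu$ is a multiple of $\sin^{d-1}\theta\le L^{1-d}(1+L\theta)^{d-1}$. Integration over directions proves the first bound.

If $z_j$ are the zeros of $q$, then $|q(e^{i\theta})|^{-1}\le2\prod_j(1+|z_j|)/|e^{i\theta}-z_j|$. The square root of each factor has mean over $\theta$ bounded by an absolute constant. H\"older's inequality with $2L$ factors bounds the mean of $|q|^{-1/(4L)}$, and polar integration proves the second bound.
\end{proof}

\begin{lemma}[Local dimension]\label{lem:dim}
There are $c_0\in(0,1)$ and $R_0\ge1$, depending on $d$ and $\varrho>1$, with the following property. For $y\in\Sd$ and $R_0\le R\le c_0L$ there exist
\begin{itemize}
\item a set $Q_R\subset\scap(y,dR/L)$,
\item an integer $m\simeq R^d$ with $m\le\varrho^{1/3}N_L\,\mu(Q_R)$,
\item a map $\psi:Q_R\to\mathbb C^m$ with $|\psi|^2=m$,
\end{itemize}
such that every $F\in\cH_L$ with $\|F\|_\infty\le1$ satisfies $\sup_{Q_R}|F-b^*\psi|\le e^{-c_0R}$ for some $b\in\mathbb C^m$ with $|b|\le1$.
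\end{lemma}

\begin{proof}
Fix a small $\eta\in(0,1)$. Throughout, $R_0$ is large and $c_0$ is small in terms of $\eta$ and $d$.

\medskip\noindent\textit{Step 1: A chart.}
Let $e_1,\dots,e_d$ be an orthonormal basis of $y^\perp$, and let $O_a(\theta)$ be the rotation by $\theta$ in the plane of $y$ and $e_a$. Put
\[
\Phi(z)=O_1(z_1/L)\cdots O_d(z_d/L)\,y,\qquad Q_R=\Phi([-R,R]^d),\qquad\tilde F=F\circ\Phi .
\]
Then $Q_R\subset\scap(y,dR/L)$. The differential of $L\Phi$ at $0$ is an isometry. So $\Phi$ is injective on the cube, and $\mu(Q_R)\ge(1-\eta)(2R/L)^d/|\Sd|$, where $|\Sd|$ is the surface area. The volume $v_d$ of the unit ball of $\mathbb R^d$ satisfies $v_d|\Sd|=2(2\pi)^d/d!$. Hence
\begin{equation}\label{eq:vol}
N_L\,\mu(Q_R)\ge(1-\eta)\,v_d(R/\pi)^d .
\end{equation}

Bernstein's inequality in each variable gives $|\tilde F(z)|\le e^{\|\im z\|_1}$ on $\mathbb C^d$. Near the origin there is a better bound. Any $\zeta\in\mathbb C^{d+1}$ with $\sum_j\zeta_j^2=1$ has the form $e\cos(iv)+e'\sin(iv)$, with $e,e'$ real and orthonormal and $\sinh v=|\im\zeta|$. So $|F(\zeta)|\le e^{L|\im\zeta|}$. Since $|\im\Phi(z)|\le|\Phi(z)-\Phi(\operatorname{Re}z)|$, we obtain
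\begin{equation}\label{eq:type}
|\tilde F(z)|\le e^{(1+\eta)|\im z|}\qquad\text{for }|z|\le c(\eta,d)L .
\end{equation}

\medskip\noindent\textit{Step 2: Periodization.}
Let $R'=(1+\eta)R$, and let $w$ be the convolution of the indicator of $[-R',R']^d$ with the density of $\mathcal N(0,RI)$. The translates of $w$ by $2R'\mathbb Z^d$ sum to one. Thus the periodic function $G(z)=\sum_{k\in\mathbb Z^d}(w\tilde F)(z+2R'k)$ satisfies $|G|\le1$ on $\mathbb R^d$, and
\[
|G-\tilde F|\le2(1-w)\le4d\,e^{-\eta^2R/2}\qquad\text{on }[-R,R]^d .
\]
Its Fourier coefficients are
\[
b_\xi=(2R')^{-d}\int_{\mathbb R^d}w(z)\tilde F(z)e^{-i\xi\cdot z}\,dz,\qquad\xi\in(\pi/R')\mathbb Z^d,
\]
and $\sum|b_\xi|^2\le1$.

For $\xi\ne0$, shift the contour by $-iv$, where $v=\eta R\,\xi/|\xi|$. The function $w$ is entire, and $|w(x-iv)|\le w(x)e^{\eta^2R/2}$. For a suitable $A=A(d)$, the probability density $(2R')^{-d}w$ has mass at most $e^{-dR}$ on $\{|x|>AR\}$. There we use $|\tilde F(x-iv)|\le e^{dR}$, and elsewhere we use \eqref{eq:type}. This gives
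\[
|b_\xi|\le2\exp\big(-\eta R(|\xi|-1-3\eta/2)\big).
\]
So the frequencies with $|\xi|>1+2\eta$ contribute at most $A(\eta,d)R^de^{-\eta^2R/2}$ to $G$.

The number $m$ of remaining frequencies satisfies $m\simeq R^d$ and $m\le(1+3\eta)^{2d}v_d(R/\pi)^d$. By \eqref{eq:vol}, this is at most $\varrho^{1/3}N_L\mu(Q_R)$ if $\eta$ is small. Take $\psi(\Phi(z))=(e^{i\xi\cdot z})_{|\xi|\le1+2\eta}$.
\end{proof}

\begin{lemma}[Determinant bound]\label{lem:det}
Let $\psi:Q\to\mathbb C^m$ satisfy $|\psi|^2\le m$. Let $h>0$, $k\ge m$ and $z_1,\dots,z_k\in Q$. Suppose that functions $F_1,\dots,F_k$ satisfy $\sup_Q|F_i-b_i^*\psi|\le e^{-h}$ with $|b_i|\le1$, and $|F_i(z_j)|\le e^{-h}$ for $j<i$. Then
\[
\sum_{i=1}^k\min\Big(h,\log\frac1{|F_i(z_i)|}\Big)\ge(k-m)h-k\log(8k).
\]
\end{lemma}

\begin{proof}
Put $\psi_j=\psi(z_j)$, $G_i=I+e^{2h}\sum_{j\le i}\psi_j\psi_j^*$ and $X_i=e^h|F_i(z_i)|$. Then $b_i^*G_{i-1}b_i\le1+4(i-1)\le4k$ and $e^h|b_i^*\psi_i|\ge(X_i-1)_+$. By the Cauchy--Schwarz inequality,
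\[
\frac{\det G_i}{\det G_{i-1}}=1+e^{2h}\psi_i^*G_{i-1}^{-1}\psi_i\ge1+\frac{(X_i-1)_+^2}{4k}\ge\frac{\max(X_i,1)^2}{8k}.
\]
On the other hand, $\det G_k\le(\tr G_k/m)^m\le(2ke^{2h})^m$. Take logarithms, and note that $\log\max(X_i,1)=h-\min(h,\log(1/|F_i(z_i)|))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Call the event $\cE$. It grows when points are discarded, so we may assume $n=\lceil\varrho N_L/p_-\rceil\simeq L^d$.

\medskip\noindent\textit{Step 1: Predictable polynomials.}
Fix a dense sequence in $\cF_L(y)$. Let $F_i$ be its first element with $|F_i(x_j)|<e^{-t}$ for all $j<i$ such that $x_j\in\scap(y,t/L)$. If there is none, put $F_i\equiv1$. Then $F_i\in\cF_L(y)$ depends only on $x_1,\dots,x_{i-1}$. On $\cE$ the required element exists for every $i$. Write $g_i=\log(1/|F_i(x_i)|)\ge0$.

\medskip\noindent\textit{Step 2: One scale.}
Let $t\le c_0L$ and $R_0\le R\le t/d$. Take $Q_R$ and $m$ from Lemma~\ref{lem:dim}. The expected number of design points in $Q_R$ is at least $\varrho N_L\mu(Q_R)\ge\varrho^{2/3}m$. By Chernoff's bound, $Q_R$ contains at least $k=\lceil\varrho^{1/3}m\rceil$ points, except with probability $e^{-cR^d}$. If it does and $\cE$ occurs, apply Lemma~\ref{lem:det} to the first $k$ of them, with $h=c_0R\le t$. After enlarging $R_0$, we get a constant $c_1>0$ such that
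\begin{equation}\label{eq:one}
\sum_{i:\,x_i\in Q_R}\min(t,g_i)\ge c_1R^{d+1}.
\end{equation}

\medskip\noindent\textit{Step 3: Summation over scales.}
Let $J$ be an integer to be chosen, suppose that $t\ge2^JdR_0$, and put $R_a=2^{-a}t/d$ for $1\le a\le J$. Define
\[
Z_i=\min(t,g_i)\sum_{a=1}^JR_a^{-d-1}\,\mathbf 1\{x_i\in Q_{R_a}\}.
\]
The geometric sum is at most $A(1+L\dist(x_i,y))^{-d-1}$, with $A$ independent of $J$. By Lemma~\ref{lem:small}, $\E[Z_i\mid x_1,\dots,x_{i-1}]\le A_1/n$, with $A_1$ independent of $J$. Now fix $J$ so that $c_1J\ge3A_1$.

We have $0\le Z_i\le\bar z:=2tR_J^{-d-1}\simeq t^{-d}$. Since $e^u\le1+2u$ on $[0,1]$, successive conditioning gives $\E\exp(\sum_iZ_i/\bar z)\le e^{2A_1/\bar z}$. Hence
\[
\Pp\Big(\sum_iZ_i\ge3A_1\Big)\le e^{-A_1/\bar z}\le e^{-ct^d}.
\]
If \eqref{eq:one} holds at all $J$ scales, then $\sum_iZ_i\ge c_1J\ge3A_1$. Therefore $\Pp(\cE)\le(J+1)e^{-ct^d}$. Bounded $t$ is covered by increasing $A$, so the claim holds for $t\le c_0L$. The event $\cE$ shrinks as $t$ grows, so the claim also holds for $t\le A_2L$, for any fixed $A_2$.

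\medskip\noindent\textit{Step 4: Large $t$.}
Let $t\ge A_2L$ with $A_2\ge\pi$ large, so that the cap is the whole sphere. On $\cE$, apply Lemma~\ref{lem:det} with $\psi=(Y_{\ell,m})_{\ell\le L}$, of length $N_L$, and with $k=n$ and $h=t$. It gives
\[
\sum_ig_i\ge(1-1/\varrho)nt-n\log(8n)\ge cnt .
\]
By Lemma~\ref{lem:small}, $\E\exp(\sum_ig_i/(4L))\le A^n$. Thus $\Pp(\cE)\le A^ne^{-cnt/(4L)}$, which is at most $e^{-c'tL^{d-1}}$ if $A_2$ is large.
\end{proof}

\subsection{Decoupling the bias from the posterior variance}

\paragraph{Reductions and notation.}
By scaling we take $\sigma=1$. The posterior mean and covariance are given by the usual formulas in terms of the prior kernel and $(I+\bm K)^{-1}$, where $\bm K$ is the kernel matrix of the design. For fixed $n$, these formulas show that the expectations we estimate are continuous in $f_0\in L^2$ and in the spectrum, normed by $\sum M_\ell|C_\ell|$. It therefore suffices to treat the case where, for some finite $L^*$, we have $f_0\in\cH_{L^*}$ and $C_\ell>0$ exactly for $\ell\le L^*$. No constant will depend on $L^*$.

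Identify $u\in\cH_{L^*}$ with its coefficient vector, so that $u(x)=u^\top\varphi(x)$ with $\varphi=(Y_{\ell,m})$. Let $T=\operatorname{diag}(C_\ell)$, and set
\[
\Gamma_n=\sum_{i\le n}\varphi(x_i)\varphi(x_i)^\top,\qquad\Sigma_n=(T^{-1}+\Gamma_n)^{-1},\qquad D=(T^{-1}+nI)^{-1}.
\]
We omit the index $n$ when possible. The posterior covariance function is $\Sigma(x,z)=\varphi(x)^\top\Sigma\varphi(z)$, and the posterior variance is
\begin{equation}\label{eq:s}
s(z)=\Sigma(z,z)=\max\Big\{f(z)^2:\ f^\top T^{-1}f+\sum_if(x_i)^2\le1\Big\}.
\end{equation}
Since $\hat f=\Sigma\sum_iy_i\varphi(x_i)$, we have $f_0-\bar f=\Sigma T^{-1}f_0$ and
\begin{equation}\label{eq:BVS}
B_n=\E\|\Sigma T^{-1}f_0\|^2,\qquad V_n=\E\tr(\Sigma\Gamma\Sigma),\qquad S_n=\E\tr\Sigma .
\end{equation}
The diagonal counterparts are $\|DT^{-1}f_0\|^2$, $n\tr D^2$ and $\tr D$.

For a deterministic vector $u$, put
\[
r=\Sigma_nu,\qquad b_n=\E\|r\|^2,\qquad\tau_n=\frac1n\,\E\sum_{i\le n}r(x_i)^2 .
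\]
The Sherman--Morrison formula gives $(\Sigma_{n+1}u)(x_{n+1})=r(x_{n+1})/(1+s(x_{n+1}))$. By exchangeability,
\begin{equation}\label{eq:loo}
\tau_{n+1}=\E\int\frac{r^2}{(1+s)^2}\,p\,d\mu .
\end{equation}
The denominator will be removed by the following estimate.

\begin{proposition}\label{prop:key}
Under the hypotheses of Theorem~\ref{thm}, for every $u$,
\[
\E\int r^2s\,d\mu\lesssim\nu\,(b_n+\tau_n).
\]
\end{proposition}

Only second moments of $r$ are available, so we use resampling in place of H\"older's inequality. Let $U$ be a cap, possibly the whole sphere. Let $q=\Pp(x_1\in U)$, and let $\mathsf k$ be the number of design points in $U$. A \emph{decreasing event in $U$} is a property of the finite set of points in $U$ that persists when points are deleted. For such an event, let $\pi_k$ be its probability for $k$ independent points drawn from the design law conditioned on $U$. Put $\pi_{-1}=1$ and $\bar\pi=\E\,\pi_{\mathsf k-1}$. The sequence $\pi_k$ is nonincreasing, and $\pi_{ik}\le\pi_k^i$.

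\begin{lemma}[Resampling]\label{lem:res}
Let $x\in U$ and $\bar s>0$, and let $\cE$ be a decreasing event in $U$. If $nq\ge1$ and $\bar\pi\le1/4$, then
\[
\E\big[r(x)^2;\ \cE,\ \textstyle\sup_Us\le\bar s\big]\le66\,\bar\pi\,\E H,
\]
where
\[
H=r(x)^2+\bar s^2nq\sum_{x_i\in U}r(x_i)^2+\bar s\,nq\,(\av_Ur^2+\av_{U^c}r^2).
\]
The averages are taken under the design law, and the last is omitted if $U=\Sd$.
\end{lemma}

\begin{proof}
Write $H(k)=\E[H\mid\mathsf k=k]$, and fix possible values $k\le k'$ of $\mathsf k$. Draw a design conditioned on $\mathsf k=k'$, with associated $\Gamma'$ and $r'$. Delete its $k'$ points in $U$. Then add $k$ fresh points in $U$ and $k'-k$ fresh points in $U^c$, drawn from the conditioned design laws. The result is a design conditioned on $\mathsf k=k$. The resolvent identity $r-r'=\Sigma(\Gamma'-\Gamma)r'$ reads
\[
r(x)=r'(x)+\sum_{z\text{ deleted}}\Sigma(x,z)r'(z)-\sum_{z\text{ added}}\Sigma(x,z)r'(z).
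\]
Suppose that $\sup_Us\le\bar s$. Then $|\Sigma(x,z)|\le\bar s$ at the deleted points. Also $\sum_{\rm added}\Sigma(x,z)^2\le s(x)\le\bar s$, because $\Sigma\Gamma\Sigma\preceq\Sigma$. Hence
\[
r(x)^2\le3r'(x)^2+3\bar s^2k'\sum_{\rm deleted}r'(z)^2+3\bar s\sum_{\rm added}r'(z)^2 .
\]
The event $\cE$ depends only on the $k$ fresh points in $U$. Given the first design and any one added point, its probability is at most $\pi_{k-1}$. Therefore
\begin{equation}\label{eq:cpl}
\E\big[r(x)^2;\ \cE,\ \textstyle\sup_Us\le\bar s\ \big|\ \mathsf k=k\big]\le3\pi_{k-1}\big(1+k'/(nq)\big)H(k').
\end{equation}

Let $\bar k=\lceil2nq\rceil\le3nq$, so that $\Pp(\mathsf k\le\bar k)\ge1/2$. For $k\le\bar k$, the left side of \eqref{eq:cpl} is at most $12\,\pi_{k-1}\min_{k\le k'\le\bar k}H(k')$. The factor $\pi_{k-1}$ is nonincreasing in $k$, and the minimum is nondecreasing. By Chebyshev's association inequality for the law of $\mathsf k$ given $\mathsf k\le\bar k$, these values of $k$ contribute at most $24\,\bar\pi\,\E H$.

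For $i\bar k<k\le(i+1)\bar k$ with $i\ge1$, take $k'=k$. Since $\pi_{\bar k}\le2\bar\pi\le1/2$, the coefficient of $H(k)$ in \eqref{eq:cpl} is at most $3(3i+4)(2\bar\pi)^i\le42\,\bar\pi$. Adding the two contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
\textit{Step 1: Choice of parameters.}
Let $L_0$ be a large constant. Replace $L$ by the largest integer with $N_L\le\min(np_-/\varrho,\,N_{L_0}\nu n)$, keeping the original value of $\nu$. This does not decrease $L$. Since $1/n\le\nu\le1+K$, for $n\ge n_0$ we have
\[
L\ge L_0,\qquad L^d\simeq\nu n,\qquad\sum_{\ell>L}M_\ell C_\ell\le\nu .
\]
Put $\gamma=3d+25$, $L'=L+\lceil\eta L\rceil$ and $n'=n-\lceil\eta n\rceil$, for a constant $\eta>0$. We claim that there is $n_1\le n'$ with $n_1\simeq L^d$ such that, for $n_1$ points and degree $L'$, the event of Proposition~\ref{prop:local} has probability at most $Ae^{-\gamma t}$ for all $t>0$.

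If $d\ge2$, take $n_1=\lceil\sqrt\varrho\,N_{L'}/p_-\rceil$. Then $n_1\le n'$ for small $\eta$ and large $L_0$. The probability bound follows from Proposition~\ref{prop:local}, with ratio $\sqrt\varrho$, once $cL_0\ge\gamma$.

If $d=1$, take $\eta=1/2$. A block of $\lceil2N_{L'}/p_-\rceil$ points gives probability at most $Ae^{-ct}$, with $c$ depending only on $p_\pm$. Let $n_1$ be the total size of $\lceil\gamma/c\rceil$ independent blocks. Then $n_1\le n'$ if $\varrho$ exceeds a constant depending only on $p_\pm$.

\medskip\noindent\textit{Step 2: Local scales.}
Let $j=\lfloor n'/n_1\rfloor\simeq1/\nu$, and write $d_L=L\dist$. Call $(y,t)$ \emph{deficient} if, for some $F\in\cF_{L'}(y)$, fewer than $j/2$ design points satisfy both $d_L(x_i,y)\le t$ and $|F(x_i)|\ge e^{-t}$. This is a decreasing event in $\scap(y,t/L)$.

Form $j$ disjoint groups of size $n_1$ among the first $n'$ points. Deficiency forces the event of Proposition~\ref{prop:local} in more than half of the groups. By Markov's inequality,
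\begin{equation}\label{eq:def}
\Pp\big((y,t)\text{ is deficient for }x_1,\dots,x_{n'}\big)\lesssim e^{-\gamma t}.
\end{equation}
Let $t(y)$ be the least integer $t\ge1$ such that $(y,t)$ is not deficient for the full design. It is finite almost surely. Let $\mathcal Y$ be a maximal $1/(2L')$-separated subset of $\Sd$, and put
\[
X(z)=\max_{y\in\mathcal Y}\frac{e^{t(y)}}{1+d_L(y,z)} .
\]
Then $X\ge1$ and $X(z)\le(1+d_L(z,x))X(x)$.

\medskip\noindent\textit{Step 3: A pointwise bound on the posterior variance.}
We show that
\begin{equation}\label{eq:sX}
s(z)\lesssim\nu X(z)^4\qquad\text{for all }z\in\Sd.
\end{equation}
Let $f$ satisfy the constraint in \eqref{eq:s}, and let $g$ be its projection onto $\cH_L$. The Cauchy--Schwarz inequality and the addition formula give $|f-g|\le\sqrt\nu$ everywhere. We may assume $g\ne0$.

With $k=\lceil\eta L\rceil$ and $\theta=\dist(x,z)$, consider the Fej\'er window
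\[
W(x)=\Big(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\Big)^2 .
\]
It lies in $\cH_{k-1}$ and satisfies $W(z)=1$ and $W(x)\lesssim(1+d_L(x,z))^{-2}$. Put $F=gW\in\cH_{L'}$. By Bernstein's inequality, $F/\|F\|_\infty\in\cF_{L'}(y)$ for some $y\in\mathcal Y$. So at least $j/2$ design points satisfy $d_L(x_i,y)\le t(y)$ and $|F(x_i)|\ge e^{-t(y)}\|F\|_\infty$.

Since $\sum_if(x_i)^2\le1$, one of these points has $f(x_i)^2\le2/j$, and hence $|g(x_i)|\lesssim\sqrt\nu$. For that point,
\[
|g(z)|\le\|F\|_\infty\le e^{t(y)}W(x_i)|g(x_i)|\lesssim\sqrt\nu\,\frac{e^{t(y)}(1+t(y))^2}{(1+d_L(y,z))^2}\lesssim\sqrt\nu\,X(z)^2 .
\]
This proves \eqref{eq:sX}.

\medskip\noindent\textit{Step 4: Localization.}
Fix $x$. For integers $t\ge1$, define
\[
U_t=\scap(x,2e^t/L),\qquad\cE_t=\{t(y)\ge t\text{ for some }y\in\mathcal Y\text{ with }d_L(y,x)\le e^t\}.
\]
Then $\cE_t$ is a decreasing event in $U_t$. Let $y$ attain the maximum defining $X(x)$, and let $t=t(y)$. Since $X(x)\ge1$, we have $d_L(y,x)\le e^t$, so $\cE_t$ occurs. Since $X(x)\le e^t$, \eqref{eq:sX} gives $\sup_{U_t}s\le\bar s_t:=A\nu e^{8t}$. Consequently
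\begin{equation}\label{eq:sum}
\E\big[r(x)^2s(x)\big]\le\sum_{t\ge1}\bar s_t\,\E\big[r(x)^2;\ \cE_t,\ \textstyle\sup_{U_t}s\le\bar s_t\big].
\end{equation}

We now bound $\bar\pi$ for $\cE_t$. If one of the last $n-n'$ points falls in $U_t$, then $\mathsf k-1$ is at least the number of the first $n'$ points that fall there. The event $\cE_t$ involves at most $Ae^{dt}$ points of $\mathcal Y$. So \eqref{eq:def} gives
\[
\bar\pi\le Ae^{(d-\gamma)t}+(1-q)^{\eta n}.
\]
Either $U_t=\Sd$ and $q=1$, or $nq\gtrsim e^{dt}$. In both cases $\bar\pi\lesssim e^{(d-\gamma)t}$. Thus Lemma~\ref{lem:res} applies for all $t$ beyond a constant $t_0$.

\medskip\noindent\textit{Step 5: Integration in $x$.}
The measure $\mu(U_t)$ does not depend on $x$, and $\bar s_tn\mu(U_t)\lesssim e^{(d+8)t}$. By Fubini's theorem and the bounds on $p$, the variable $H$ of Lemma~\ref{lem:res} satisfies
\[
\int\E H\,d\mu(x)\lesssim\big(1+\bar s_tn\mu(U_t)\big)^2(b_n+\tau_n)\lesssim e^{(2d+16)t}(b_n+\tau_n).
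\]
After integration, each term of \eqref{eq:sum} with $t\le t_0$ is at most $\bar s_tb_n\lesssim\nu b_n$. Each later term is at most
\[
A\nu\,e^{(3d+24-\gamma)t}(b_n+\tau_n)=A\nu\,e^{-t}(b_n+\tau_n).
\]
Summing over $t$ completes the proof.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm}]
\textit{Step 1: General design.}
For $\lambda>0$ we have $1\le(1+\lambda)^2/(1+s)^2+s/\lambda$. By \eqref{eq:loo} and Proposition~\ref{prop:key},
\[
b_n\le\frac{(1+\lambda)^2}{p_-}\,\tau_{n+1}+\frac{A\nu}{\lambda}(b_n+\tau_n).
\]
Taking $\lambda$ to be a large constant gives $b_n\lesssim\tau_n+\tau_{n+1}$.

Let $k\in\{n,n+1\}$. The vector of values of $\Sigma_ku$ at the $k$ design points is $(I+\bm K)^{-1}$ applied to the values of $Tu$. Hence $\tau_k\le p_+\|Tu\|^2$. Moreover $\Sigma_k\Gamma_k\Sigma_k\preceq\Sigma_k\preceq\Sigma_n$, so $k\tau_k\le\|u\|\sqrt{b_n}$. It follows that
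\[
\E\|\Sigma u\|^2\lesssim\min\big(\|Tu\|^2,\ n^{-2}\|u\|^2\big)\qquad\text{for every }u .
\]
Split $u$ into the degrees with $nC_\ell\le1$ and those with $nC_\ell>1$. Applying the last bound to each part gives $\E\|\Sigma u\|^2\lesssim\|Du\|^2$.

The choice $u=T^{-1}f_0$ gives $B_n\lesssim B_n^\circ$. The choice $u=Y_{\ell,m}$ gives $\E\,u^\top\Sigma u\lesssim D_\ell$, where $D_\ell=w_\ell/n$ is the entry of $D$ in degree $\ell$. Hence $V_n\le S_n\lesssim S_n^\circ$. This proves (i).

\medskip\noindent\textit{Step 2: Uniform design, one harmonic.}
Take $u=Y_{\ell,m}$ and put $a_n=\E\,u^\top\Sigma_nu$. We have $u^\top\Sigma u\ge1/(u^\top\Sigma^{-1}u)$ and $\E\Gamma=nI$. So Jensen's inequality gives $D_\ell\le a_n\le\sqrt{b_n}$. From $\Sigma\Gamma\Sigma=\Sigma-\Sigma T^{-1}\Sigma$ we obtain
\[
n\tau_n\le a_n-a_n^2/C_\ell\le a_n(1-D_\ell/C_\ell)=na_nD_\ell .
\]
Thus $\tau_n\le a_nD_\ell\le b_n$. Both $a_n$ and $D_\ell$ decrease with the sample size, so also $\tau_{n+1}\le\sqrt{b_n}\,D_\ell$.

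Proposition~\ref{prop:key} now says that $s$ has mean at most $A\nu$ under the probability measure $b_n^{-1}r^2\,d\mu\,d\Pp$. Jensen's inequality in \eqref{eq:loo} gives $\tau_{n+1}\ge b_n/\kappa$, where $\kappa=(1+A\nu)^2$. Comparing the two bounds on $\tau_{n+1}$ yields
\begin{equation}\label{eq:chain}
D_\ell\le a_n\le\sqrt{b_n}\le\kappa D_\ell .
\end{equation}
The argument also applies to $n-1$ points, with a slightly smaller $\varrho$. After enlarging $A$, it gives
\begin{equation}\label{eq:tau}
D_\ell^2/\kappa\le b_{n-1}/\kappa\le\tau_n\le\kappa D_\ell^2 .
\end{equation}

\medskip\noindent\textit{Step 3: Summation over harmonics.}
By \eqref{eq:BVS}, $S_n$ and $V_n$ are the sums of $a_n$ and of $n\tau_n$ over all $(\ell,m)$. Their bounds follow from \eqref{eq:chain} and \eqref{eq:tau}.

The symmetric matrix $\E\Sigma^2$ commutes with the action of $O(d+1)$. The spaces of harmonics of different degrees are inequivalent irreducible representations. By Schur's lemma, $\E\Sigma^2$ is diagonal; the same observation is made for $\E\Sigma$ in \cite{D2}. So \eqref{eq:chain} gives $D^2\preceq\E\Sigma^2\preceq\kappa^2D^2$, and hence $B_n^\circ\le B_n\le\kappa^2B_n^\circ$. Finally $\kappa^2-1\lesssim\nu$, because $\nu\le1+K$.
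\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
A nonzero spherical polynomial vanishes only on a null set, so $\Gamma$ is almost surely invertible on $\cH_L$. As $C\to\infty$, we have $S_n^\circ\to N_L/n$ and $S_n\uparrow\E\tr\Gamma^{-1}$. Put $s(x)=\varphi(x)^\top\Gamma^{-1}\varphi(x)$. By rotation invariance, $\E\tr\Gamma^{-1}=\E s(x)$ for every $x$.

By the Sherman--Morrison formula and exchangeability,
\[
\E\frac{s(x)}{1+s(x)}=\E\,\varphi(x_{n+1})^\top\Gamma_{n+1}^{-1}\varphi(x_{n+1})=\frac{N_L}{n+1}.
\]
Jensen's inequality gives $\E s(x)\ge N_L/(n+1-N_L)$, which is (i).

For (ii), let $\mathsf T_{2L}$ be the Chebyshev polynomial of degree $2L$. The function
\[
F(\theta)=\mathsf T_{2L}\big(\cos(\theta/2)/\cos(\eta/2)\big)
\]
belongs to $\cH_L$, and $|F|\le1$ outside the arc $[-\eta,\eta]$. Since $\sec(\eta/2)\ge\cosh(\eta/2)$, we have $F(0)\ge\cosh(L\eta)$. If the arc contains no design point, then $s(0)\ge F(0)^2/n$. Therefore
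\[
\E s(0)\ge(1-\eta/\pi)^n\,e^{2L\eta}/(4n).
\]
If $n\le\varrho(2L+1)$ with $\varrho<\pi$, a small fixed $\eta$ makes the right side grow exponentially in $L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Let $f$ be a posterior draw. Given the design, $f-f_0$ is Gaussian with mean $-r$ and covariance $\Omega=\Sigma+\Sigma\Gamma\Sigma\preceq2\Sigma$, where now $r=f_0-\bar f$. Put $r^\circ=\sum_\ell(1-w_\ell)P_\ell f_0$.

The addition formula gives $\tr(D\Gamma D)=n\tr D^2=V_n^\circ$ for every design. Expanding the trace below, and then using the triangle inequality for the Frobenius norm, we get
\[
\tr\Sigma-S_n^\circ=\tr\big[(\Sigma-D)(T^{-1}+\Gamma)(\Sigma-D)\big]\ge\Big(\sqrt{\tr\Sigma\Gamma\Sigma}-\sqrt{V_n^\circ}\Big)^2 .
\]
In particular, $\tr\Omega\ge S_n^\circ$ for every design. When $\nu\to0$, this display, \eqref{eq:chain} and the diagonality of $\E\Sigma$ and $\E\Sigma^2$ give
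\begin{equation}\label{eq:conc}
\E\|r-r^\circ\|^2\lesssim\nu B_n^\circ,\qquad\E|\tr\Omega-S_n^\circ-V_n^\circ|\lesssim\sqrt\nu\,S_n^\circ,\qquad\E\tr\Omega^2\lesssim S_n^\circ/n .
\end{equation}
These bounds pass to general spectra and truths by continuity.

Given the design, $\|f-f_0\|^2$ has mean $\|r\|^2+\tr\Omega$ and variance at most $2\tr\Omega^2+4\|r\|^2(\tr\Omega^2)^{1/2}$. Under the hypotheses of (ii), \eqref{eq:conc} shows that the mean is $(1+o_\Pp(1))\cR_n^\circ$ and the variance is $o_\Pp((\cR_n^\circ)^2)$. Chebyshev's inequality proves (ii).

For (i), let $L$ be the last degree with $nC_\ell\ge1$, or $0$ if there is none. Monotonicity gives $\nu\le1/n+2S_n^\circ$. If $\cR_n^\circ=O(\delta_n^2)$, then $\nu\to0$, and contraction follows from Theorem~\ref{thm} and Markov's inequality.

Conversely, the variance above is at most twice the square of the mean. By the Paley--Zygmund inequality, $\|f-f_0\|^2\ge(\|r\|^2+S_n^\circ)/2$ with conditional probability at least $1/12$. Contraction at rate $\delta_n$ therefore forces $S_n^\circ=O(\delta_n^2)$, and so $\nu\to0$. By \eqref{eq:conc}, $\|r\|^2\ge B_n^\circ/2$ with probability tending to one, so $B_n^\circ=O(\delta_n^2)$ as well. Since $V_n^\circ\le S_n^\circ$, the claim follows.
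\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Here constants may also depend on $\alpha$, $\beta$, $\sigma$ and the bounds on the spectrum. If $\alpha>d/2$, Condition~\ref{cond} holds for large $n$ with $L=\lfloor\Lambda_n\rfloor$, and $\nu\lesssim\Lambda_n^d/n\to0$. Otherwise it holds with $L=L_n\simeq\Lambda_n$.

We have $M_\ell\simeq(1+\ell)^{d-1}$, and $w_\ell\simeq\min(1,n(1+\ell)^{-2\alpha})$ for $\ell\le L_n$. Hence $V_n^\circ\le S_n^\circ\simeq\Lambda_n^d/n$. Next, $1-w_\ell\simeq1$ for $\ell>\Lambda_n$, and $1-w_\ell\lesssim(1+\ell)^{2\alpha}/n$ for $\ell\le\Lambda_n$. Therefore
\[
\Lambda_n^{-2\beta}\lesssim\sup_{\|f_0\|_{H^\beta}\le1}B_n^\circ=\sup_\ell\frac{(1-w_\ell)^2}{(1+\lambda_\ell)^\beta}\lesssim\Lambda_n^{-2\beta}+n^{-2}.
\]
Now apply Theorem~\ref{thm}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ls}]
Let $\sigma>0$, and take $\omega_\ell=\omega>0$ in \eqref{eq:pen}, so that $w_\ell=1/(1+\omega)$ for $\ell\le L$. By Theorem~\ref{thm} with $K=0$, the minimizer has risk
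\[
B_n+V_n\le(1+AN_L/n)(B_n^\circ+V_n^\circ).
\]
As $\omega\to0$, the minimizer converges almost surely to $\hat f_{\rm LS}$, and Fatou's lemma gives the claim. The case $\sigma=0$ follows by letting $\sigma\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BG} R.~F. Bass and K.~Gr\"ochenig. Random sampling of bandlimited functions. \emph{Israel J. Math.} 177, 2010.

\bibitem{CDL} A.~Cohen, M.~A. Davenport and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13, 2013.

\bibitem{DCh} M.~Dolbeault and M.~A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. \emph{SIAM J. Numer. Anal.} 62, 2024.

\bibitem{DC} M.~Dolbeault and A.~Cohen. Optimal pointwise sampling for $L^2$ approximation. \emph{J. Complexity} 68, 2022.

\bibitem{D1} C.~Durastanti. Spectral Bayesian regression on the sphere. arXiv:2601.20528, version of January 2026.

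\bibitem{D2} C.~Durastanti. Spectral Bayesian regression on the sphere. arXiv:2601.20528, revised version.

\bibitem{KW} G.~S. Kimeldorf and G.~Wahba. A correspondence between Bayesian estimation on stochastic processes and smoothing by splines. \emph{Ann. Math. Statist.} 41, 1970.

\bibitem{Koosis} P.~Koosis. \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.

\bibitem{KNS} D.~Krieg, E.~Novak and M.~Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. \emph{Math. Comp.} 91, 2022.

\bibitem{Landau} H.~J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.} 117, 1967.

\bibitem{LGSL} Y.~Li, W.~Gan, Z.~Shi and Q.~Lin. Generalization error curves for analytic spectral algorithms under power-law decay. arXiv preprint, 2024.

\bibitem{Marzo} J.~Marzo. Marcinkiewicz--Zygmund inequalities and interpolation by spherical harmonics. \emph{J. Funct. Anal.} 250, 2007.

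\bibitem{MS} T.~Misiakiewicz and B.~Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

\bibitem{Mourtada} J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50, 2022.

\bibitem{MR} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

\bibitem{OU} A.~Olevskii and A.~Ulanovskii. Interpolation in Bernstein and Paley--Wiener spaces. \emph{J. Funct. Anal.} 256, 2009.

\bibitem{Rosa} P.~Rosa. $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503, 2025.

\bibitem{RBTR} P.~Rosa, V.~Borovitskiy, A.~Terenin and J.~Rousseau. Posterior contraction rates for Mat\'ern Gaussian processes on Riemannian manifolds. \emph{Adv. Neural Inf. Process. Syst.} 36, 2023.

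\bibitem{SKKS} N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{Proc. ICML}, 2010.

\bibitem{VZ} A.~W. van der Vaart and J.~H. van Zanten. Information rates of nonparametric Gaussian process methods. \emph{J. Mach. Learn. Res.} 12, 2011.

\end{thebibliography}

\end{document}
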